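\documentclass[12pt,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ssum}{sum}

\begin{document}
\title{Tight Privacy Tradeoffs for Inference\\ in Quantized Models}
\author{Claude}
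\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A server can evaluate a quantized model on a user's data by publishing a query and receiving $\ell$ linear projections of the data. If the server holds $m$ uniformly random weight vectors in $A^n$, then by the tradeoff of Deng, Ramkumar, Bitar and Raviv the query leaks at least $m(n-\ell)\log|A|$ bits about them. We show that this bound misses a term quadratic in $m$. For every finite real alphabet $A$, the optimal leakage is $m(n-\ell+m-o(m))\log|A|$ whenever $m/\log(2\ell)\to\infty$ and $n-\ell=\Omega(m)$. This changes the leading term of the tradeoff for layers whose width is proportional to the input dimension. For a single weight vector, we determine the optimal leakage up to $O(e^{-cn/\ell})$ bits for every alphabet that is symmetric or has nonzero sum, which includes $\{0,\pm1\}$, all perfect sets and almost all hard sets. The bounds allow randomized queries and arbitrary decoders. The main step in the first result is to show that, up to $o(n)$ dimensions, there are only $e^{o(n^2)}$ rational subspaces of $\bR^n$ of height $e^{O(n)}$.
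\end{abstract}

\section{Introduction}

When a trained model is offered as a service, both parties have something to protect. The user does not want to hand over the data, and the server does not want to hand over the weights. \textit{Private inference} (PI) protocols compute the prediction while limiting both disclosures. Most of them are cryptographic, and rest on homomorphic encryption~\cite{cryptonets} or multiparty computation~\cite{secureml}.

Raviv, Bitar and Yaakobi~\cite{RBY} proposed an information-theoretic formulation modeled on private information retrieval~\cite{PIR}. The server needs \textit{signals}, i.e., inner products of its weight vectors with the data. It publishes a query, and the user answers with a few linear projections of the data. Deng, Ramkumar, Bitar and Raviv~\cite{DRBR} proved a tradeoff between the leakage of the query and the number of projections for weights in any finite set $A$. They attained it for one signal with weights in $\{\pm1\}$, and studied larger alphabets as well as the joint retrieval of several signals, which is what a layer of a neural network requires. They left open the optimal tradeoff for $\{0,\pm1\}$ and for hard sets, and asked whether a stronger bound can be derived in terms of the coefficient complexity~\cite{RRT} of $A$. Deng and Raviv~\cite{DR} showed that approximate retrieval circumvents the bound. For exact retrieval, we know of no bound stronger than that of~\cite{DRBR}.

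In this paper we prove stronger bounds and match them with a simple protocol. The underlying question is how many points of $A^n$ a subspace can contain if it must contain $m$ given random ones. Odlyzko~\cite{Odlyzko}, and later Kahn, Koml\'os and Szemer\'edi~\cite{KKS}, studied the case in which the subspace is exactly the span of $m$ random sign vectors. Here the server may enlarge the span in any way after seeing the vectors. For $A=\{0,1\}$, the theorem of Kupavskii and Weltge~\cite{KW} on binary scalar products bounds the number of points by $(\ell+1)2^{\ell-m}$ in dimension $\ell$, provided that all $2^m$ possible columns occur in the weight matrix; this requires $n\ge2^m$. Hu, Song and Wu~\cite[Th.~3.1]{HSW} count the subspaces whose intersection with $A^n$ is within a factor $|A|^u$ of the maximum. Their bound is informative for $u=O(\log n)$, whereas we need $u$ as large as a constant fraction of $n$. To reach this range we use the geometry of numbers, in particular the work of Regev and Stephens-Davidowitz~\cite{RS} on reverse Minkowski inequalities.

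Section~\ref{sec:pre} states the problem and summarizes the results, and Section~\ref{sec:protocol} gives the protocol. The lower bounds for one signal and for multiple signals are proved in Sections~\ref{sec:single} and~\ref{sec:joint}, which are independent of each other. Section~\ref{sec:opt} compares the bounds with the protocols, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem statement}

Fix a finite set $A\subset\bR$ of size $k\ge2$ and integers $1\le m\le\ell\le n$. The server holds a uniformly random matrix $W\in A^{m\times n}$, and the user holds $\bx\in\bR^n$. As in~\cite{RBY,DRBR}, a protocol has three steps.
\begin{enumerate}[label=\arabic*)]
\item The server publishes a query $Q$, a discrete random variable generated from $W$. Everything that the server publishes is part of $Q$.
\item The user derives $\bv_1,\ldots,\bv_\ell\in\bR^n$ deterministically from $Q$, and returns $\{\bv_i\bx^\intercal\}_{i=1}^\ell$.
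\item The server computes $W\bx^\intercal$ from $W$, $Q$ and the answer. The result must be correct for every $\bx$.
\end{enumerate}
Unlike~\cite{DRBR}, we allow $Q$ to be randomized and do not require the decoder to be a polynomial. The figures of merit are the \textbf{server-privacy} $I(W;Q)$, the \textbf{user-privacy} $\ell$, and the \textbf{publication cost}, i.e., the length of the query in bits. We write $I_A^*(m,n,\ell)$ for the infimum of $I(W;Q)$ over all protocols. The tradeoff of~\cite[Sec.~VI]{DRBR} reads
\begin{equation}\label{eq:old}
I(W;Q)\ge m(n-\ell)\log k.
\end{equation}
It is stated there for $m=1$ and any $A$, and for $A=\{\pm1\}$ and any $m$. The same counting argument gives the general case.

\subsection{Our contributions}

Our main result (Theorem~\ref{thm:joint}) is that for every $\epsilon\in(0,1)$,
\[
m\bigl(n-\ell+(1-\epsilon)m\bigr)\log k\;\le\; I_A^*(m,n,\ell)\;\le\; m(n-\ell+m)\log k,
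\]
provided that $n-\ell\ge\epsilon m$ and $m\ge C\log(2\ell)$, where $C$ depends only on $k$ and $\epsilon$. For example, suppose that a layer has $m=n/2$ neurons and that the user withholds $1\%$ of the dimensions of the data. Then~\eqref{eq:old} says that at least $1\%$ of the entropy of the weights must leak, whereas the true fraction tends to $51\%$.

For one signal, let $s_A\triangleq2$ if the elements of $A$ sum to zero, and $s_A\triangleq1$ otherwise. We prove (Theorem~\ref{thm:single}) that
\[
I_A^*(1,n,\ell)\ge(n-\ell+1)\log k-\log s_A-O(e^{-cn/\ell}).
\]
This is tight, up to the error term, if $A=-A$ or if the sum of $A$ is nonzero. We also show that for $m=1$ and $\ell<n$, equality in~\eqref{eq:old} is possible only for alphabets of the form $\{\pm a\}$. This corrects an optimality claim in~\cite{DRBR}; see Section~\ref{sec:perfect}. Table~\ref{tab} summarizes the results in terms of the entropy that remains hidden.

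\begin{table}[ht]
\centering
\caption{The largest achievable $H(W|Q)$. The first three rows assume $m=1$ and $\ell=o(n)$. The last row assumes $m/\log(2\ell)\to\infty$ and $n-\ell=\Omega(m)$.}\label{tab}
\begin{tabular}{llll}
\toprule
Problem & Protocol of~\cite{DRBR} & Bound~\eqref{eq:old} & Optimum (this paper)\\
\midrule
$\{0,\pm1\}$ & $\lfloor\ell/2\rfloor\log3$ & $\ell\log3$ & $(\ell-1)\log3+1+o(1)$\\
Hard set, nonzero sum & $\lfloor\frac{\ell-1}{k-1}\rfloor\log k$ & $\ell\log k$ & $(\ell-1)\log k+o(1)$\\
Perfect set & see Section~\ref{sec:perfect} & $\ell\log k$ & $(\ell-1)\log k+1+o(1)$\\
$m$ signals & see Section~\ref{sec:perfect} & $m\ell\log k$ & $m(\ell-m+o(m))\log k$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations}

Vectors are rows, $\|\cdot\|$ is the Euclidean norm, $\log$ has base $2$, and $[n]\triangleq\{1,\ldots,n\}$. We write $\ssum(A)$ for the sum of the elements of $A$. For $J\subseteq[n]$, the symbol $|_J$ denotes the projection of a vector, a matrix or a set of vectors onto the coordinates in $J$. We let $V_Q\triangleq\Span\{\bv_i\}_{i=1}^\ell$. The \textit{deficiency} of a subspace $V\subseteq\bR^n$ that meets $A^n$ is
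\[
\delta(V)\triangleq\dim V-\log_k|V\cap A^n|.
\]

\subsection{Basic lemmas}

The first assertion of the next lemma is the classical count behind~\eqref{eq:old}; see~\cite{Odlyzko}.

\begin{lemma}\label{lem:count}
An affine subspace of $\bR^n$ of dimension $d$ contains at most $k^d$ points of $A^n$. Consequently, $0\le\delta(V|_J)\le\delta(V)$ for every $J\subseteq[n]$.
\end{lemma}
\begin{proof}
A point of the affine subspace is determined by $d$ suitable coordinates. For the second assertion, apply the first to $V|_J$ and to the fibers of $V\to V|_J$, which have dimension $\dim V-\dim V|_J$.
\end{proof}

\begin{lemma}\label{lem:span}
In every protocol the rows of $W$ lie in $V_Q$, and
\[
I(W;Q)\ge m\bigl(n-\ell+\bE\,\delta(V_Q)\bigr)\log k.
\]
\end{lemma}
\begin{proof}
A vector $\bx\perp V_Q$ produces the same answer as the zero vector, so $W\bx^\intercal=0$. Hence the rows of $W$ lie in $V_Q$, and $H(W|Q)\le m\,\bE\log|V_Q\cap A^n|\le m(\ell-\bE\,\delta(V_Q))\log k$.
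\end{proof}

We also need a form of Hal\'asz's inequality~\cite{Halasz}. The version for sign vectors appears in Ferber, Jain and Zhao~\cite{FJZ}, and the appendix adapts the proof to any alphabet. Let
\[
\alpha_K\triangleq\int_0^1\Bigl(1-\tfrac2k+\tfrac2k|\cos\pi\theta|\Bigr)^K d\theta,
\]
and note that $\alpha_K\to0$ as $K\to\infty$.

\begin{lemma}\label{lem:halasz}
Suppose that a real matrix $\bM$ has $K$ pairwise disjoint sets of columns, each consisting of $d$ linearly independent columns. If the entries of $\bz$ are independent and uniform on $A$, then $\Pr(\bM\bz^\intercal=\bb^\intercal)\le\alpha_K^d$ for every $\bb$.
\end{lemma}

\section{The split protocol}\label{sec:protocol}

\subsection{Our protocol}

The protocol is elementary: the user discloses some coordinates of the data, and the server discloses its weights on all other coordinates. Let $J\triangleq[n]\setminus[\ell-m]$.
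\begin{enumerate}[label=\roman*)]
\item The server publishes $Q\triangleq W|_J$.
\item The user sends $x_1,\ldots,x_{\ell-m}$ and the $m$ entries of $Q(\bx|_J)^\intercal$.
\item The server outputs $W|_{[\ell-m]}(\bx|_{[\ell-m]})^\intercal+Q(\bx|_J)^\intercal=W\bx^\intercal$.
\end{enumerate}
If $m=1$ and $A=-A$, the server can also hide a sign, as in the random key protocol of~\cite{DRBR}. In this \textit{signed} version it publishes $Q\triangleq\pm W|_J$, with the sign chosen to make the first nonzero entry positive, and it undoes the sign in step iii). If $W|_J=0$, it publishes $0$.

\subsection{Merit of the protocol}

\begin{theorem}\label{thm:protocol}
Both versions have user-privacy $\ell$. The split protocol has $I(W;Q)=m(n-\ell+m)\log k$, and its signed version has
\begin{equation}\label{eq:signed}
I(W;Q)\le(n-\ell+1)\log k-1+k^{-(n-\ell+1)}.
\end{equation}
\end{theorem}
\begin{proof}
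In both cases $I(W;Q)=H(Q)$. In the first, $Q$ is uniform on $A^{m\times|J|}$ with $|J|=n-\ell+m$. In the second, every nonzero query arises from exactly two values of $W|_J$, so $H(Q)=|J|\log k-\Pr(W|_J\ne0)$.
\end{proof}

\section{The PI problem for a single signal}\label{sec:single}

In this section $m=1$. A random weight vector uses every letter about equally often. Such vectors lie near a fixed sphere, and if $\ssum(A)\ne0$ they also lie near a fixed affine hyperplane that misses the origin. A line meets a sphere at most twice and crosses a hyperplane at most once, which is the source of the constant $s_A$. The work is to make this observation stable under the fluctuations of the letter frequencies.

\subsection{Balanced vectors in a subspace}

\begin{definition}
A vector $\bw\in A^n$ is $\tau$-balanced if the relative frequency of every letter in $\bw$ differs from $1/k$ by at most $\tau$.
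\end{definition}

\begin{lemma}\label{lem:balanced}
There is $c_0=c_0(A)>0$ such that every subspace $V\subseteq\bR^n$ of dimension at most $\ell$ contains at most $s_Ak^{\ell-1}$ vectors that are $(c_0/\sqrt\ell)$-balanced.
\end{lemma}
\begin{proof}
Write $s=s_A$ and $\tau=c_0/\sqrt\ell$. By Lemma~\ref{lem:count} we may assume that $\dim V=\ell$ and $k>s$. In this proof $c,C,C_1$ are positive constants that depend only on $A$, and $c,C$ may change from line to line.

Let $\bv_1,\ldots,\bv_\ell$ be a basis of $V$ in reduced row echelon form. Every point of $V\cap A^n$ equals $\bw(\bz)\triangleq\sum_iz_i\bv_i$ for a unique $\bz\in A^\ell$. Let $Z$ be the set of $\bz\in A^\ell$ for which $\bw(\bz)$ is a $\tau$-balanced vector of $A^n$, and assume for contradiction that $|Z|>sk^{\ell-1}$. Define
\[
f(\bz)\triangleq\frac1n\sum_{j=1}^n\bw(\bz)_j^s=\sum_ig_iz_i^s+\sum_{i\ne i'}g_{ii'}z_iz_{i'},
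\]
where $g_i=\frac1n\sum_jv_{ij}^s$, and where $g_{ii'}=0$ if $s=1$ and $g_{ii'}=\frac1n\bv_i\bv_{i'}^\intercal$ if $s=2$. The number $\nu\triangleq\frac1k\sum_{a\in A}a^s$ is nonzero, and
\begin{equation}\label{eq:near}
|f(\bz)-\nu|\le C\tau\quad\text{for all }\bz\in Z.
\end{equation}

We first show that, if $c_0$ is small enough,
\begin{equation}\label{eq:three}
|g_i|\le C\tau,\qquad\sum_{i':\,i'\ne i}|g_{ii'}|\le C|g_i|,\qquad\sum_ig_i^2\ge\frac c\ell.
\end{equation}
For each $i$, the set $Z$ contains $s+1$ points that differ only in coordinate $i$. On the line through them, $f-\nu$ is a polynomial of degree at most $s$ in which $z_i^s$ has coefficient $g_i$. Lagrange interpolation and~\eqref{eq:near} give the first inequality.

Comparing two of these points shows that every $v_{ij}$ is a ratio of two differences of elements of $A$. Hence $|v_{ij}|\le C$ and $|v_{ij}|\le Cv_{ij}^2$. Moreover, for each $j$ a uniform $\bz\in A^\ell$ satisfies $\bw(\bz)_j\in A$ with probability greater than $1/k$. By Lemma~\ref{lem:halasz} with $d=1$, at most $C$ of $v_{1j},\ldots,v_{\ell j}$ are nonzero (the same observation is used in~\cite{HSW}). For $s=2$ it follows that
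\[
\sum_{i':\,i'\ne i}|g_{ii'}|\le\frac1n\sum_j|v_{ij}|\sum_{i'}|v_{i'j}|\le Cg_i,
\]
and for $s=1$ the second inequality is trivial. Finally, any $\bz\in Z$ gives $|\nu|/2\le|f(\bz)|\le C\sum_i|g_i|$, and the third inequality follows by Cauchy--Schwarz.

Next we find a set of coordinates on which the cross terms are negligible. For $T\subseteq[\ell]$, let $\sigma_T^2\triangleq\sum_{i\in T}g_i^2$ and $\beta_T\triangleq\sum_{i\ne i'\in T}g_{ii'}^2$. By~\eqref{eq:three}, $\beta_{[\ell]}\le C_1\sigma_{[\ell]}^2$. If $T$ contains each index independently with probability $\theta\in(0,1)$, then
\[
\bE\Bigl[\sigma_T^2-\frac{\beta_T}{2C_1\theta}\Bigr]\ge\frac\theta2\sigma_{[\ell]}^2.
\]
We may therefore fix $T$ with $\sigma_T^2\ge c\theta/\ell$ and $\beta_T\le2C_1\theta\sigma_T^2$. In particular, $\tau\le Cc_0\theta^{-1/2}\sigma_T$.

Let $\bz$ be uniform on $A^\ell$, and condition on its entries outside $T$. Up to an additive constant, $f(\bz)$ equals $\sum_{i\in T}\xi_i+\zeta$, where
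\[
\xi_i=g_iz_i^s+b_iz_i,\qquad b_i=2\sum_{i'\notin T}g_{ii'}z_{i'},\qquad\zeta=\sum_{i\ne i'\in T}g_{ii'}z_iz_{i'}.
\]
If $s=1$, then $b_i=\zeta=0$. If $s=2$, then the $z_i$ have mean zero, and $a\mapsto a^2$ is not an affine function on $A$ because $k\ge3$. In both cases
\[
\bE\zeta^2\le C\beta_T\le C\theta\sigma_T^2,\qquad\Var\xi_i\ge cg_i^2,\qquad|\xi_i|\le C\tau.
\]
By the Berry--Esseen theorem, $\sum_{i\in T}\xi_i$ lies in a given interval of length $t$ with probability at most $C(t+\tau)/\sigma_T$. Also, $\Pr(|\zeta|>\theta^{1/3}\sigma_T)\le C\theta^{1/3}$ by Markov's inequality. Together with~\eqref{eq:near}, this gives
\[
\Pr(\bz\in Z)\le C\theta^{1/3}+Cc_0\theta^{-1/2}.
\]
Choosing first $\theta$ and then $c_0$ small enough makes the right-hand side less than $1/k$, a contradiction.
\end{proof}

\subsection{The privacy tradeoff}

\begin{theorem}\label{thm:single}
For every $A$ there are $c,C>0$ such that for all $1\le\ell\le n$,
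\[
I_A^*(1,n,\ell)\ge(n-\ell+1)\log k-\log s_A-Ce^{-cn/\ell}.
\]
\end{theorem}
\begin{proof}
Let $B$ be the indicator of the event that $W$ is not $(c_0/\sqrt\ell)$-balanced. By Hoeffding's inequality, $p\triangleq\Pr(B=1)\le2ke^{-2c_0^2n/\ell}$. Since $W\in V_Q$, Lemmas~\ref{lem:count} and~\ref{lem:balanced} give
\begin{align*}
H(W|Q)&\le H(B)+H(W|Q,B)\\
&\le2\sqrt p+(1-p)\log(s_Ak^{\ell-1})+p\log k^\ell\\
&\le\log(s_Ak^{\ell-1})+2\sqrt p+p\log k.
\end{align*}
The claim follows from $I(W;Q)=n\log k-H(W|Q)$.
\end{proof}

\section{The PI problem for multiple signals}\label{sec:joint}

By Lemma~\ref{lem:span}, we need to show that a subspace $V$ that contains the rows of $W$ has deficiency close to $m$ or larger. The difficulty is that $V$ is chosen after $W$, and there are too many candidates for a union bound.

The proof proceeds as follows. The points of $V\cap A^n$ lie in few translates of a subspace of $V$ that is the image of a rational subspace of small height. We prove that subspaces of small height can be approximated by a family of size $e^{o(n^2)}$. A union bound over this family is affordable, and shows that the rows of $W$ are almost linearly independent modulo each member. Hence about $m$ dimensions of $V$ contribute almost nothing to $|V\cap A^n|$. This settles the case $n=O(m)$, and Lemma~\ref{lem:halasz} reduces the general case to it.

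\subsection{Preliminaries}

For a lattice $\cL$, let $\cL^*$ be its dual and $\mu(\cL)$ its covering radius, both taken within $\Span\cL$. A lattice is \textit{stable} if its determinant is $1$ and all of its sublattices have determinant at least $1$. Regev and Stephens-Davidowitz~\cite[Th.~6.7]{RS} proved that a stable lattice of rank $d$ has covering radius $O(L_d\sqrt d)$, where $L_d$ is the isotropic constant from the slicing problem. Klartag and Lehec~\cite{KL} proved that $L_d$ is bounded. We use the combination of these results.

\begin{theorem}[\cite{RS,KL}]\label{thm:cover}
There is an absolute constant $C_0$ such that $\mu(\cL)\le C_0\sqrt d$ for every stable lattice $\cL$ of rank $d$.
\end{theorem}

A subspace $F\subseteq\bR^N$ is \textit{rational} if it is spanned by integer vectors. Its \textit{logarithmic height} is $h(F)\triangleq\ln\det(F\cap\bZ^N)$. This number is nonnegative, it vanishes for coordinate subspaces (including the zero subspace), and only finitely many subspaces have height below a given bound. It satisfies the classical inequality~\cite{Stuhler,Grayson}
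\begin{equation}\label{eq:submod}
h(F+F')+h(F\cap F')\le h(F)+h(F').
\end{equation}
For rational $G\subseteq F$, let $[G,F]$ be the set of rational subspaces between $G$ and $F$, and let $\Lambda(F/G)$ be the orthogonal projection of $F\cap\bZ^N$ onto $G^\perp$. This is a lattice of rank $\dim F-\dim G$ and determinant $e^{h(F)-h(G)}$. Its primitive sublattices are the $\Lambda(F'/G)$ with $F'\in[G,F]$, and the corresponding quotients are the $\Lambda(F/F')$. For $\lambda\in\bR$, put
\[
\psi_\lambda(F)\triangleq h(F)-\lambda\dim F.
\]
This function also satisfies~\eqref{eq:submod}, and it attains a minimum on every $[G,F]$. The next lemma collects what we need about lattices, and is proved in the appendix.

\begin{lemma}\label{lem:lattice}
Let $\rho>0$ and $\lambda\in\bR$, let $G\subseteq F$ be rational, and let $d=\dim F-\dim G$.
\begin{enumerate}[label=(\roman*)]
\item The vectors of norm at most $2\mu(\cL)$ in a lattice $\cL$ span $\Span\cL$, and $\cL^*$ has at most $\exp(2\pi\rho\,\mu(\cL))$ vectors of norm at most $\rho$.
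\item If $F$ minimizes $\psi_\lambda$ on $[G,F]$, then $\mu(\Lambda(F/G))\le C_0e^\lambda\sqrt d$.
\item If $G$ minimizes $\psi_\lambda$ on $[G,F]$, then $\Lambda(F/G)$ has at most $\exp(2\pi C_0e^{-\lambda}\rho\sqrt d)$ vectors of norm at most $\rho$.
\end{enumerate}
\end{lemma}

For $\lambda>0$, let $F^\lambda$ be a minimizer of $\psi_\lambda$ on $[0,F]$ of the largest dimension. These subspaces form the canonical filtration of~\cite{Stuhler,Grayson}. Put $r_\lambda(F)\triangleq\dim F-\dim F^\lambda$, and define the \textit{truncated height}
\[
h_\lambda(F)\triangleq h(F^\lambda)+\lambda r_\lambda(F)=\min_{F'\in[0,F]}\bigl\{h(F')+\lambda(\dim F-\dim F')\bigr\}.
\]

\begin{lemma}\label{lem:filtration}
We have $0\le h_\lambda(F)\le h(F)$ and $\lambda r_{2\lambda}(F)\le h_{2\lambda}(F)-h_\lambda(F)$. If $F_1\subseteq F_2$ and $\lambda\le\lambda'$, then $F_1^\lambda\subseteq F_2^{\lambda'}$. In particular, $F^\lambda$ is unique.
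\end{lemma}
\begin{proof}
Nonnegativity is clear, and the other two inequalities follow by taking $F'=F$ and $F'=F^{2\lambda}$ in the minimum. Let $P=F_1^\lambda$ and $P'=F_2^{\lambda'}$. Then $\psi_\lambda(P)\le\psi_\lambda(P\cap P')$, and hence $\psi_{\lambda'}(P)\le\psi_{\lambda'}(P\cap P')$. By~\eqref{eq:submod}, $\psi_{\lambda'}(P+P')\le\psi_{\lambda'}(P')$. The maximality of $\dim P'$ gives $P\subseteq P'$.
\end{proof}

\subsection{Approximating subspaces of small height}

We first show that a subspace of small height has a core of small dimension, modulo which it is almost spanned by short vectors.

\begin{lemma}\label{lem:core}
For all $\kappa,D\ge1$ and $\gamma>0$ there is $\lambda>0$ such that the following holds for all sufficiently large $N$. Every rational $U\subseteq\bR^N$ with $h(U)\le\kappa N$ has a rational subspace $G$ with
\begin{equation}\label{eq:core}
G^\lambda=G,\qquad h(G)\le\kappa N,\qquad\dim G\le\kappa N/D,
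\end{equation}
such that $T\triangleq\Span\{\by\in U\cap\bZ^N:\dist(\by,G)\le\gamma\sqrt N\}$ has codimension at most $2\kappa N/D$ in $U$.
\end{lemma}
\begin{proof}
Choose an integer $L\ge3D$ with $2C_0e^{3D}\sqrt{6\kappa/L}\le\gamma$. Let $\lambda_j\triangleq2^jL$ for $0\le j\le L$, let $\lambda\triangleq\lambda_L$, and let $b\triangleq\lceil2\kappa N/L\rceil$. For $N\ge L$ we have $b\le3\kappa N/L\le\kappa N/D$.

Let $B$ be a set of $\dim U$ coordinates onto which $U$ projects bijectively. For $S\subseteq B$, let $U_S$ consist of the vectors of $U$ that vanish on $B\setminus S$. Then $U_S$ is the direct sum of the lines $U_{\{i\}}$, $i\in S$. Since $U_S$ is the intersection of $U$ with a coordinate subspace,~\eqref{eq:submod} gives $h(U_S)\le\kappa N$. Choose $S_0\subseteq B$ to maximize
\[
\Phi(S)\triangleq\sum_{j=1}^Lh_{\lambda_j}(U_S)-DL|S|.
\]
From $\Phi(S_0)\ge\Phi(\varnothing)=0$ we get $|S_0|\le\kappa N/D$. Put $G_j\triangleq(U_{S_0})^{\lambda_j}$ and $G\triangleq G_L$. By Lemma~\ref{lem:filtration}, $G$ satisfies~\eqref{eq:core} and contains every $G_j$.

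It suffices to show that $T+U_{S_0}$ has codimension less than $b$ in $U$. Suppose otherwise. Then there is $S\subseteq B\setminus S_0$ with $|S|=b$ and $U_S\cap(T+U_{S_0})=0$, and therefore
\begin{equation}\label{eq:avoid}
T\cap U_{S_0\cup S}\subseteq U_{S_0}.
\end{equation}
By Lemma~\ref{lem:filtration} and a telescoping sum,
\[
\sum_{j=1}^L\bigl(h_{\lambda_j}(U_{S_0})-h(G_j)\bigr)=\sum_{j=1}^L\lambda_jr_{\lambda_j}(U_{S_0})\le2\kappa N\le Lb.
\]
Adding the inequality $\Phi(S_0\cup S)\le\Phi(S_0)$ yields
\[
\sum_{j=1}^L\bigl(h_{\lambda_j}(U_{S_0\cup S})-h(G_j)\bigr)\le(D+1)Lb.
\]
Hence there is $j\in[L]$ for which $F\triangleq(U_{S_0\cup S})^{\lambda_j}$ satisfies $h(F)-h(G_j)\le(D+1)b$. We have $G_j\subseteq F$ by Lemma~\ref{lem:filtration}. Both $r_{\lambda_j}(U_{S_0})$ and $r_{\lambda_j}(U_{S_0\cup S})$ are at most $\kappa N/\lambda_j\le b/4$, so
\[
3b/4\le\dim F-\dim G_j\le5b/4.
\]
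It follows that $\psi_{3D}(F)-\psi_{3D}(G_j)\le(D+1)b-9Db/4<0$.

Let $P$ minimize $\psi_{3D}$ on $[G_j,F]$. Then $\psi_{3D}(P)<\psi_{3D}(G_j)$, and since $\lambda_j\ge3D$ and $P\supseteq G_j$, also $\psi_{\lambda_j}(P)<\psi_{\lambda_j}(G_j)$. By the definition of $G_j$, this means that $P\not\subseteq U_{S_0}$.

On the other hand, by Lemma~\ref{lem:lattice}(i) and (ii), the span of $\Lambda(P/G_j)$ is spanned by lattice vectors of norm at most $2C_0e^{3D}\sqrt{2b}\le\gamma\sqrt N$. Thus $P$ is spanned by integer points within distance $\gamma\sqrt N$ of $G_j\subseteq G$. So $P\subseteq T\cap U_{S_0\cup S}$, which contradicts~\eqref{eq:avoid}.
\end{proof}

Next we count the possible cores. It is essential that the main term below does not depend on $\lambda$.

\begin{lemma}\label{lem:cores}
Fix $\kappa\ge1$ and $\lambda>0$. For all sufficiently large $N$ and every $g$, the number of rational $G\subseteq\bR^N$ with $\dim G=g$, $G^\lambda=G$ and $h(G)\le\kappa N$ is at most $\exp(10\kappa gN+O_\lambda(N^{7/4}))$.
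\end{lemma}
\begin{proof}
Assume $g\ge1$, and let $\cL=G\cap\bZ^N$. By Lemma~\ref{lem:lattice}(ii), $\mu(\cL)\le C_0e^\lambda\sqrt N$. Let $B$ be the set of columns of a $g\times g$ minor of largest absolute value in a basis matrix of $\cL$. By Cramer's rule, every coordinate is, on $G$, a linear combination of the coordinates in $B$ with coefficients in $[-1,1]$.

For $J\supseteq B$, the projection $\cL|_J$ is a lattice of rank $g$ with $\mu(\cL|_J)\le\mu(\cL)$. By the Cauchy--Binet formula, $1\le\det\cL|_J\le e^{\kappa N}$. A coordinate $i\notin J$ is an integer-valued linear form on $\cL|_J$, so it is represented by a vector $\by_{i,J}\in(\cL|_J)^*$. The rank-one update formula for the Gram determinant gives
\[
(\det\cL|_{J\cup\{i\}})^2=(1+\|\by_{i,J}\|^2)(\det\cL|_J)^2.
\]
Start from $J=B$, and add to $J$ a coordinate $i$ with $\|\by_{i,J}\|>N^{1/4}$ as long as one exists. By the last identity, at most $4\kappa N/\ln N$ coordinates are added. The following data determine $G$.
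\begin{enumerate}[label=\alph*)]
\item The sets $B\subseteq J$. There are at most $3^N$ choices.
\item The lattice $\cL|_B\subseteq\bZ^B$, whose index is at most $e^{\kappa N}$. Its Hermite normal form has at most $e^{\kappa gN}$ possible diagonals, and at most $e^{\kappa gN}$ completions of each.
\item The coordinates in $J\setminus B$, as linear forms on $\cL|_B$. By Lemma~\ref{lem:lattice}(i), for large $N$ we can fix, as a function of $\cL|_B$, a list of $g$ independent vectors in $\cL|_B$ of norm at most $N$. Each form takes integer values of absolute value at most $N^{3/2}$ on these vectors, so it has at most $N^{2g}$ choices. In total there are at most $e^{8\kappa gN}$ choices. At this point $\cL|_J$ is known.
\item The vectors $\by_{i,J}$ for $i\notin J$. They have norm at most $N^{1/4}$, so by Lemma~\ref{lem:lattice}(i) each has at most $\exp(2\pi C_0e^\lambda N^{3/4})$ choices.
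\end{enumerate}
Multiplying these bounds proves the lemma.
\end{proof}

Define $\Delta(U,F)\triangleq\dim(U+F)-\dim(U\cap F)$. Approximation is necessary in the next theorem, since there are already $e^{\Omega(N^2)}$ hyperplanes of logarithmic height at most $N$.

\begin{theorem}\label{thm:net}
Let $\kappa\ge1$ and $\eta\in(0,1)$. For all sufficiently large $N$, there is a family $\cF$ of at most $e^{\eta N^2}$ subspaces of $\bR^N$ such that every rational $U\subseteq\bR^N$ with $h(U)\le\kappa N$ satisfies $\Delta(U,F)\le\eta N$ for some $F\in\cF$.
\end{theorem}
\begin{proof}
Let $D\triangleq40\kappa^2/\eta$ and $\gamma\triangleq\eta e^{-D}/(4\pi C_0)$, and take $\lambda$ from Lemma~\ref{lem:core}. By Lemma~\ref{lem:cores}, at most $\exp(\eta N^2/4+o(N^2))$ subspaces $G$ satisfy~\eqref{eq:core}. For each of them, fix a minimizer $G^+$ of $\psi_{-D}$ on $[G,\bR^N]$. Comparing $G^+$ with $G$ shows that
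\[
\dim G^+-\dim G\le h(G)/D\le\kappa N/D.
\]
By Lemma~\ref{lem:lattice}(iii), the lattice $\Lambda(\bR^N/G^+)$ has at most $\exp(2\pi C_0e^D\gamma N)=e^{\eta N/2}$ vectors of norm at most $\gamma\sqrt N$. Let $\cF$ consist of all subspaces spanned by some $G^+$ together with $N$ such vectors, not necessarily distinct. Then $|\cF|\le e^{\eta N^2}$ for large $N$.

Given $U$, take $G$ and $T$ from Lemma~\ref{lem:core}. A point within distance $\gamma\sqrt N$ of $G$ is within that distance of $G^+$, so $F\triangleq G^++T$ belongs to $\cF$. Since $U+F=U+G^+$ and $U\cap F\supseteq T$, we obtain $\Delta(U,F)\le3\kappa N/D\le\eta N$.
\end{proof}

\subsection{Subspaces that contain the weights}

We begin with a bound whose error is proportional to $n$.

\begin{lemma}\label{lem:linear}
For every $\epsilon\in(0,1)$ there is $n_0=n_0(k,\epsilon)$ such that the following holds for $n\ge n_0$ and $m\le n$. With probability at least $1-e^{-\epsilon^2n^2/100}$, every subspace $V\subseteq\bR^n$ of codimension at least $\epsilon n$ that contains the rows of $W$ has $\delta(V)\ge m-\epsilon n$.
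\end{lemma}
\begin{proof}
The alphabet need not be rational, so we encode each letter by a unit vector. Let $N=kn$, and index the coordinates of $\bR^N$ by $[n]\times A$. For $\bw\in A^n$, let $\tilde\bw\in\{0,1\}^N$ have its ones at the positions $(i,w_i)$. Then $\|\tilde\bw\|=\sqrt n$, and the linear map $\phi:\bR^N\to\bR^n$ given by $\phi(\by)_i=\sum_aa\,y_{i,a}$ sends $\tilde\bw$ to $\bw$. Choose $\kappa\ge1$ with $2\pi C_0e^{-\kappa}\sqrt k\le(\epsilon/4)\ln2$, let $\eta\triangleq\epsilon^2/(32k^2)$, and take $\cF$ from Theorem~\ref{thm:net}.

Let $E$ be the row span of $W$, let $t\triangleq\lceil\epsilon n/4\rceil$, and fix $F\in\cF$. Suppose that
\[
\dim(\phi(F)+E)\le\min\{\dim\phi(F)+m,\,n\}-t.
\]
Then there are $t$ rows of $W$, each of which lies in the span of $\phi(F)$ and the preceding rows, and each of these spans has codimension at least $t$. Exposing the rows in order and using Lemma~\ref{lem:count}, we see that this has probability at most $2^mk^{-t^2}$. For large $n$,
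\[
|\cF|\,2^mk^{-t^2}\le e^{\epsilon^2n^2/32}\,2^{\,n-\epsilon^2n^2/16}\le e^{-\epsilon^2n^2/100}.
\]
We may therefore assume that
\begin{equation}\label{eq:transversal}
\dim(\phi(F)+E)\ge\min\{\dim\phi(F)+m,\,n\}-\epsilon n/4\quad\text{for all }F\in\cF.
\end{equation}

Let $V\supseteq E$ have codimension at least $\epsilon n$. Define $\tilde V\triangleq\Span\{\tilde\bw:\bw\in V\cap A^n\}$ and $U\triangleq\tilde V^\kappa$. Then $\phi(U)\subseteq V$, and $h(U)\le\kappa N$ because $\psi_\kappa(U)\le\psi_\kappa(0)=0$. By Lemma~\ref{lem:lattice}(iii) applied to $\Lambda(\tilde V/U)$, the vectors $\tilde\bw$ with $\bw\in V\cap A^n$ lie in at most $\exp(2\pi C_0e^{-\kappa}\sqrt{nN})\le2^{\epsilon n/4}$ translates of $U$. Hence $V\cap A^n$ lies in at most that many translates of $\phi(U)$, and Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:few}
\log_k|V\cap A^n|\le\dim\phi(U)+\epsilon n/4.
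\end{equation}

Choose $F\in\cF$ with $\Delta(U,F)\le\eta N\le\epsilon n/4$. Let $d_1$ and $d_2$ be the codimensions of $U$ and of $F$ in $U+F$, so that $d_1+d_2=\Delta(U,F)$. We have
\[
\dim V\ge\dim(\phi(U)+E)\ge\dim(\phi(F)+E)-d_1,\qquad\dim\phi(F)\ge\dim\phi(U)-d_2.
\]
With~\eqref{eq:transversal}, this yields
\[
\dim V\ge\min\{\dim\phi(U)+m,\,n\}-\epsilon n/2.
\]
Since $\dim V\le n-\epsilon n$, the minimum equals its first term. Subtracting~\eqref{eq:few} gives $\delta(V)\ge m-3\epsilon n/4$.
\end{proof}

We now make the error proportional to $m$, by showing that a violation would already be visible on $O(m)$ coordinates.

\begin{theorem}\label{thm:geometric}
For every $\epsilon\in(0,1)$ there are $c,C>0$, depending only on $k$ and $\epsilon$, such that the following holds for $C\log(2n)\le m\le n$. With probability at least $1-e^{-cm^2}$, every subspace $V\subseteq\bR^n$ of codimension at least $\epsilon m$ that contains the rows of $W$ satisfies
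\[
|V\cap A^n|\le k^{\dim V-(1-\epsilon)m}.
\]
\end{theorem}
\begin{proof}
Choose an integer $K\ge1$ with $\alpha_K^{\epsilon/2}<k^{-2}$. Let $n'\triangleq\min\{n,Km\}\ge m$ and $\epsilon'\triangleq\epsilon/(2K)$. Apply Lemma~\ref{lem:linear} with $\epsilon'$ to $W|_J$, for every $J\subseteq[n]$ of size $n'$. If $C$ is large enough, the probability that its conclusion fails for some $J$ is at most $n^{Km}e^{-(\epsilon'm)^2/100}\le e^{-cm^2}$. Assume that it holds for every $J$.

Suppose that $V$ is as in the statement, but $\delta(V)<(1-\epsilon)m$. Let $r\triangleq\lceil\epsilon m\rceil\le m$ and $d\triangleq\lceil r/2\rceil$. Let $J_0$ consist of $\dim V$ coordinates onto which $V$ projects bijectively, together with $r$ other coordinates. Then $V|_{J_0}$ is the kernel of a matrix $\bM$ with $r$ independent rows. For uniform $\bz\in A^{J_0}$, Lemma~\ref{lem:count} gives
\[
\Pr(\bM\bz^\intercal=0)=k^{-r-\delta(V|_{J_0})}\ge k^{-2m}>\alpha_K^d.
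\]
By Lemma~\ref{lem:halasz}, a maximal collection of disjoint sets of $d$ independent columns of $\bM$ has fewer than $K$ members. Let $J_1$ be its union, so that $|J_1|\le n'$. By maximality, the remaining columns have rank at most $d-1\le r/2$. Hence the row span of $\bM$ has a subspace of dimension at least $r/2$ that is supported on $J_1$.

Choose $J\supseteq J_1$ of size $n'$. The subspace just found is orthogonal to $V|_J$, so $V|_J$ has codimension at least $r/2\ge\epsilon'n'$. It contains the rows of $W|_J$, and therefore
\[
\delta(V)\ge\delta(V|_J)\ge m-\epsilon'n'\ge(1-\epsilon/2)m,
\]
a contradiction.
\end{proof}

\subsection{The privacy tradeoff}

\begin{theorem}\label{thm:joint}
For every $k\ge2$ and $\epsilon\in(0,1)$ there is $C>0$ such that, for every $A\subset\bR$ of size $k$ and all $m,\ell,n$ with $C\log(2\ell)\le m\le\ell\le n-\epsilon m$,
\[
m\bigl(n-\ell+(1-\epsilon)m\bigr)\log k\le I_A^*(m,n,\ell)\le m(n-\ell+m)\log k.
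\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:protocol}. For the lower bound, fix a protocol, and let $J$ consist of the first $\ell+\lceil\epsilon m\rceil$ coordinates. Then $m\le|J|\le\min\{n,2\ell\}$. The subspace $V_Q|_J$ contains the rows of $W|_J$ and has codimension at least $\epsilon m$. For $C$ large enough, Theorem~\ref{thm:geometric} applies to $W|_J$ with $\epsilon/2$ in place of $\epsilon$, and its failure probability is at most $\epsilon/2$. Thus, with probability at least $1-\epsilon/2$,
\[
\delta(V_Q)\ge\delta(V_Q|_J)\ge(1-\epsilon/2)m.
\]
Deficiency is nonnegative, so $\bE\,\delta(V_Q)\ge(1-\epsilon)m$, and Lemma~\ref{lem:span} completes the proof.
\end{proof}

\section{Optimality of protocols}\label{sec:opt}

\subsection{Optimality for a single signal}

Since $n-\ell+1\ge n/\ell$, Theorems~\ref{thm:protocol} and~\ref{thm:single} give
\begin{equation}\label{eq:exact}
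I_A^*(1,n,\ell)=(n-\ell+1)\log k-\log s_A+O(e^{-cn/\ell})
\end{equation}
whenever $\ssum(A)\ne0$ or $A=-A$. This covers $\{0,\pm1\}$, every hard set with nonzero sum, and every perfect set, because a perfect set has the form $\{\pm\lambda_1\pm\cdots\pm\lambda_j\}$. For every other alphabet, the two theorems determine the optimum to within $1+O(e^{-cn/\ell})$ bits. In particular, for $\ell=o(n)$, alphabets of the same size have optimal leakages within $1+o(1)$ bits of each other, whatever their coefficient complexities are.

The following example shows why $s_A$ is defined through the sum of $A$ rather than through symmetry.

\begin{example}
Let $A$ have three elements and zero sum, such as $\{-3,1,2\}$, and let $\ell\ge2$. Take $J=[n]\setminus[\ell-2]$. The server publishes the orbit of $W|_J$ under the six permutations of the letters. The orbit lies in a linear image of the plane $\{y_1+y_2+y_3=0\}$, so two projections of $\bx|_J$ suffice, in addition to $x_1,\ldots,x_{\ell-2}$. The orbit has size three if $W|_J$ is constant, and size six otherwise. Hence~\eqref{eq:signed} holds, and so does~\eqref{eq:exact}.
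\end{example}

\subsection{Attainability of the earlier tradeoff}\label{sec:perfect}

\begin{theorem}\label{thm:equality}
Let $m=1$ and $1\le\ell<n$. A protocol with $I(W;Q)=(n-\ell)\log k$ exists if and only if $A=\{\pm a\}$ for some $a>0$.
\end{theorem}
\begin{proof}
For $A=\{\pm a\}$, such protocols are given in~\cite{RBY,DRBR}. Conversely, suppose that $H(W|Q)=\ell\log k$. By Lemma~\ref{lem:count}, given any query, $W$ is uniform on $k^\ell$ points of $V_Q$. In a reduced row echelon basis, we then have $W=\sum_iz_i\bv_i$ with $\bz$ uniform on $A^\ell$. A coordinate that depends on two of the $z_i$ would take at least $2k-1>k$ values. A coordinate $\gamma z_i$ with $\gamma\ne0$ requires $\gamma A=A$, and hence $|\gamma|=1$. Thus every coordinate is $0$ or $\pm z_i$.

Let $z$ be uniform on $A$. Since $\bE\|W\|^2=n\,\bE z^2$, no query of positive probability has an identically zero coordinate. So, given any query, $\|W\|^2=\sum_in_iz_i^2$ for positive integers $n_1,\ldots,n_\ell$ with sum $n$. Its conditional variance is $\sum_in_i^2\Var(z^2)$, and $\sum_in_i^2>n$ because $\ell<n$. The expected conditional variance cannot exceed $\Var\|W\|^2=n\Var(z^2)$. Therefore $\Var(z^2)=0$, which means that $A=\{\pm a\}$.
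\end{proof}

\begin{remark}
In~\cite[Secs.~VI-C and VI-D]{DRBR}, the protocols for perfect sets of size $2^m$ and for $m$ sign vectors are stated to attain~\eqref{eq:old} when $\ell\ge2^{m-1}$. For $m\ge2$ and $\ell<n$ this is incompatible with Theorem~\ref{thm:equality}, since retrieving $m$ sign vectors solves the perfect set problem. Those protocols also publish a partition of $[n]$ that depends on the weights, whereas their leakage is computed as if the partition were fixed. For instance, take $A=\{\pm1,\pm3\}$ and $\ell=2$. Except with probability $2^{1-n}$, both magnitudes occur and the partition separates them. Only $8$ of the $16$ vectors in the published coset are of this kind. So at most $3+o(1)$ bits stay hidden rather than $4$, in agreement with~\eqref{eq:exact}.
\end{remark}

\subsection{Optimality for joint retrieval}

By Theorem~\ref{thm:joint}, the split protocol is optimal up to $o(m^2)$ bits whenever $m/\log(2\ell)\to\infty$ and $n-\ell=\Omega(m)$. The expected publication cost of any protocol is at least $H(Q)\ge I(W;Q)$, as observed in~\cite{DRBR}. The split protocol publishes $\lceil m(n-\ell+m)\log k\rceil$ bits, so its publication cost is optimal to the same accuracy.

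The assumption on $n-\ell$ cannot be weakened by more than a factor of order $\log m$. Let $A=\{\pm1\}$, $n=2m^2$ and $r=n-\ell\le m$. Since $(4m+1)^{2m}>(16m^2+1)^m$, the pigeonhole principle shows that any $2m$ columns of $W$ satisfy a nontrivial integer relation with coefficients in $[-4m,4m]$. The server can publish one such relation for each of $r$ fixed disjoint groups of columns, and let $V_Q$ be the orthogonal complement of these relations. The leakage is at most $2mr\log(8m+1)$, which is $o(m^2)$ when $r=o(m/\log m)$.

\section{Conclusion and future work}\label{sec:conclusion}

Retrieving $m$ signals costs about $m^2\log|A|$ more bits of leakage than the tradeoff of~\cite{DRBR} indicates, and the split protocol pays essentially this price. For one signal, the additional cost tends to $\log|A|$ for alphabets with nonzero sum, and to $\log|A|-1$ for symmetric alphabets, as $\ell/n\to0$.

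Several cases remain open. For one signal, a gap of up to one bit remains for asymmetric alphabets with zero sum, and we have not determined the constant term when $\ell$ is proportional to $n$. For joint retrieval, Theorem~\ref{thm:joint} does not cover $m=O(\log\ell)$ or $n-\ell=o(m)$. Its constant $C$ grows very quickly as $\epsilon\to0$, so a proof with bounds that apply to layers of practical size would be valuable. It would also be interesting to know whether the quadratic term persists under approximate retrieval~\cite{DR}.

\appendices
\section{Omitted proofs}

\begin{proof}[Proof of Lemma~\ref{lem:halasz}]
Let $M_i$ be the columns of $\bM$, and let $B_1,\ldots,B_K$ be the given sets. Let $\chi$ be a Haar-random character of the discrete abelian group generated by $\bb^\intercal$ and all $aM_i$ with $a\in A$. Put $\varphi_i\triangleq\frac1k\sum_{a\in A}\chi(aM_i)$. By Fourier inversion, the bound $|\varphi_i|\le1$, and H\"older's inequality,
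\[
\Pr(\bM\bz^\intercal=\bb^\intercal)\le\bE\prod_i|\varphi_i|\le\prod_{j=1}^K\Bigl(\bE\prod_{i\in B_j}|\varphi_i|^K\Bigr)^{1/K}.
\]
Fix distinct $a,a'\in A$. Then $|\varphi_i|\le1-\frac2k+\frac1k|1+\chi((a-a')M_i)|$. The vectors $(a-a')M_i$, $i\in B_j$, are linearly independent, so their images under $\chi$ are independent and uniform on the unit circle. Hence each of the $K$ expectations is at most $\alpha_K^d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lattice}]
All claims are trivial in rank zero, so assume that the rank is positive.

(i) Let $\cL$ have rank $g$ and covering radius $\mu$, and let $\mathcal V$ be its Voronoi cell. This is a symmetric polytope of volume $\det\cL$ inside the ball of radius $\mu$. The lattice vectors that define its facets span $\Span\cL$ and have norm at most $2\mu$.

For the count we use the tiling argument of~\cite{CDLP}. For $t>0$, the symmetry of $\mathcal V$ and the inequality $\cosh\ge1$ give
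\[
t^{-g}=\sum_{\by\in\cL}\int_{\mathcal V}e^{-\pi t^2\|\bx+\by\|^2}d\bx\ge\det(\cL)\,e^{-\pi t^2\mu^2}\sum_{\by\in\cL}e^{-\pi t^2\|\by\|^2}.
\]
By Poisson summation,
\[
\sum_{\by\in\cL^*}e^{-\pi\|\by\|^2/t^2}=t^g\det(\cL)\sum_{\by\in\cL}e^{-\pi t^2\|\by\|^2}\le e^{\pi t^2\mu^2}.
\]
So $\cL^*$ has at most $\exp(\pi\rho^2/t^2+\pi t^2\mu^2)$ vectors of norm at most $\rho$. Take $t^2=\rho/\mu$.

(ii) Let $\cL$ be a lattice of rank $d$ such that, for every $g$, each of its quotients of rank $g$ has determinant at most $e^{\lambda g}$. Consider its canonical filtration $0=\cL_0\subset\cdots\subset\cL_p=\cL$; see~\cite{Grayson} or~\cite[Sec.~2]{RS}. The quotients $\cL_i/\cL_{i-1}$ are stable lattices scaled by increasing factors, and by assumption the last factor is at most $e^\lambda$. Rounding a point successively in these mutually orthogonal quotients, and then applying Theorem~\ref{thm:cover}, gives
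\begin{equation}\label{eq:mu}
\mu(\cL)^2\le\sum_{i=1}^p\mu(\cL_i/\cL_{i-1})^2\le C_0^2e^{2\lambda}d.
\end{equation}
The hypothesis of (ii) says that $h(F)-h(F')\le\lambda(\dim F-\dim F')$ for all $F'\in[G,F]$, so~\eqref{eq:mu} applies to $\cL=\Lambda(F/G)$.

(iii) The hypothesis says that every primitive sublattice of $\Lambda(F/G)$ of rank $g$ has determinant at least $e^{\lambda g}$. The quotients of $\cL\triangleq\Lambda(F/G)^*$ are the duals of these sublattices. Hence~\eqref{eq:mu}, with $-\lambda$ in place of $\lambda$, gives $\mu(\cL)\le C_0e^{-\lambda}\sqrt d$, and the claim follows from (i).
\end{proof}

\end{document}
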